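# Constant Regret from a Single Historical Trace: A Short Proof by Duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the allocation of limited resources to a random stream of requests when the only data is one past sample path. Banerjee, Gurvich and Vera showed that re-solving a linear program on that path, and playing the action it uses most, has regret bounded independently of the horizon and the stock. Their argument relies on the Bellman inequalities framework and on the Lipschitz continuity of LP solutions. We give a proof that needs only LP duality. Weak duality bounds the regret by a sum of reduced costs, and a comparison of signs shows that these vanish unless the trace is a poor forecast. For online packing and matching we recover the original constant. The same argument gives a bound that is linear, rather than quadratic, in the sensitivity constant of the LP.

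## 1. Introduction

A controller with a fixed stock of resources receives $T$ requests, one at a time, and must answer each immediately. It does not know the law of the requests, which may vary in time and be correlated. It has one *historical trace*, a record of an earlier run of the same process. Banerjee, Gurvich & Vera (2020), henceforth BGV, proved that this is enough. Their RABBI algorithm earns, up to an additive constant, as much as a prophet who sees every request in advance.

The proofs we know for policies of this kind compare *solutions*. They show that near the forecast solution lies a hindsight solution that also uses the chosen action. They then show that following this solution loses nothing, and separately bound the loss when no such solution exists. The first step is the substantial one, and it is imported from the sensitivity theorem of Mangasarian & Shiau (1987).

In this paper we compare *prices*. We take the hindsight dual prices just after the action is played. By weak duality, the loss is at most the action's reduced cost at those prices. This one inequality covers correct decisions, forecast errors and rounding errors. It remains to show that an action with positive reduced cost has a small score, and this follows from the signs in complementary slackness. We never have to find a nearby optimal solution, so no sensitivity theorem or error bound is needed.

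### 1.1. Related Work

Arlotto & Gurvich (2019) proved bounded regret for the multi-secretary problem. The shortest earlier route to general results that we know is the compensated coupling of Vera & Banerjee (2021), extended by Banerjee & Freund (2025). BGV use its refinement through Bellman inequalities (Vera et al., 2021). Li & Zhang (2026) obtain constant regret from one trace with a first-order policy. All of these general results invoke Mangasarian & Shiau (1987). We keep two ideas of Vera & Banerjee: telescoping the hindsight value along the algorithm's trajectory, and bounding the top score below by the average score.

Measuring loss with dual prices is also an existing idea. Chen et al. (2021) decompose regret into reduced costs at one fixed price vector, assuming nondegeneracy. Bray (2019) uses hindsight shadow prices for continuous rewards. The statement of our Lemma 4.1 follows from known proximity theorems, and its sign comparison is a standard use of complementary slackness; see Dadush et al. (2020) for such theorems and their use in fixing variables. Our contribution is to observe that this weak statement suffices and has a direct proof of a few lines.

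## 2. Problem Setting and Summary of Results

Time counts down, $t=T,\dots,1$. There are $d$ resources with initial stock $S^T$, $n$ request types, and a set $\mathcal U$ of $q\ge2$ controls. Applying control $u$ to a request of type $j$ is the *action* $a=(u,j)$. It earns $r_a$ and lowers the stock by $A_a$.

The online trace $(\xi^t)$ and the historical trace $(\hat\xi^t)$ are independent copies of one exogenous process. The vectors $Z^t,\hat Z^t\in\mathbb N^n$ count their requests of each type in periods $t,\dots,1$. Unmarked norms are sup norms, and
$$D^t=\|Z^t-\hat Z^t\|.$$

With stock $s$ and arrival counts $z$, the offline problem is the linear program
$$\varphi(b)=\max\{r'x:\ Mx=b,\ x\ge0\},\qquad b=b(s,z).\tag{1}$$
The matrix $M$ has a column $M_a$ for each action, together with slack columns of reward zero. If the algorithm plays $a^T,\dots,a^1$, its regret is
$$\mathrm{Reg}=\mathbb E\Big[\varphi\big(b(S^T,Z^T)\big)-\sum_{t}r_{a^t}\Big].$$
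Requiring the prophet to use integer solutions can only lower this quantity.

### 2.1. Overview of the Results

We reprove the following result.

**Theorem 2.1 (BGV).** *For the problems of Section 2.2 and the arrival processes of Section 2.3, the regret of RABBI with one historical trace is bounded independently of $T$ and $S^T$.*

The formal version is Theorem 4.2 of BGV. Under three requirements R1–R3, it states
$$\mathrm{Reg}\le d\,r_{\max}\,q^2\,\theta_1\kappa^2/\theta_2.\tag{2}$$
Here $r_{\max}$ is the largest reward, $\theta_1,\theta_2$ are concentration parameters, and $\kappa$ is the Lipschitz constant of the LP.

Our Theorem 4.2 gives constant regret for every program satisfying R1–R3. It gives exactly (2) when consumption is zero–one and $n\ge2$. In three respects the printed form of (2) goes beyond its original proof, and there we do not claim the same numerical constant.

1. *One request type.* For $n=1$, (2) is false as printed (Example 4.3). It holds once we require $\theta_1\ge\theta_2$.
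2. *Other programs.* The original proof charges $dr_{\max}$ per mistake. This fails for general consumption, since one item of size $K$ can displace $K$ items of size one. Our general bound uses the largest reduced cost instead. For generalized assignment we recover (2) within a factor of 6 (Proposition 4.4).
3. *The index in R2.* BGV state R2 for each fixed type, but apply it to the random type $\xi^t$. We read it as holding for all types simultaneously, as it does for their arrival models. The type-by-type reading costs at most a factor of 50 (Proposition 4.6).

### 2.2. Application to Specific Problems

The *standard program* is the case of (1) with $b(s,z)=(s,z)$ and constraints
$$\sum_a A_ax_a\le s,\qquad \sum_u x_{uj}=z_j\quad(j\in[n]).$$
Here $A_a\ge0$ and $0\le r_a\le r_{\max}$. One control, *reject*, consumes and earns nothing. An action is allowed when $A_a\le s$.

Online packing, online matching and the multi-secretary problem have *unit consumption*, meaning $A_a\in\{0,1\}^d$. In generalized assignment, placing type $j$ in bin $i$ consumes an arbitrary fixed amount of resource $i$.

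BGV also mention online probing. There a control has a random outcome and the benchmark must be weakened (Vera et al., 2021). It lies outside the model above, and we do not treat it.

### 2.3. Stochastic Models for Arrivals

Arrivals may be independent with time-varying laws. They may also be modulated by a possibly hidden Markov chain $(X^t)$: given the chain, they are independent, and $\xi^t=j$ with probability $p_j(X^t)$. The chain is either stationary with a positive absolute spectral gap, or starts from a fixed state and has finite mixing time. In all these models we assume $\mathbb P[\xi^t=j]\ge\beta>0$ for every $t$ and $j$.

## 3. The Data-Driven RABBI Algorithm

In each period $t=T,\dots,1$, the algorithm of BGV does the following.

1. Compute any optimal solution $\hat x$ of (1) for $b(S^t,\hat Z^t)$.
2. Observe $j=\xi^t$ and play a control $u$ with the highest *score* $\hat x_{uj}$. If that control is not allowed, play any allowed control.
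3. With $a^t$ the action played, set $S^{t-1}=S^t-A_{a^t}$.

Ties are broken arbitrarily. In the standard program we adopt one convention: never play a control that pays less than a control consuming nothing. Such a control always has score zero, so this affects only ties at zero and the fallback in step 2.

## 4. Analysis

We state the three requirements of BGV in our notation, spelling out the feasibility that they leave implicit.

**R1 (Well-posed problem).** The rows of (1) include $\sum_ux_{uj}=z_j$. If $z_j\ge1$, an action $a=(u,j)$ is allowed at stock $s$ exactly when the residual right-hand side $b(s,z)-M_a$ is feasible, and some control is always allowed. For an allowed action,
$$\varphi\big(b(s,z)-M_a\big)\le\varphi\big(b(s-A_a,z-e_j)\big).$$

**R2 (Concentration).** There are $\theta_1,\theta_2>0$ such that, for all $t\in[T]$ and $c\ge1$,
$$\mathbb P\big[cD^t\ge\min_k\hat Z^t_k\big]\le\theta_1e^{-\theta_2t/c^2}.$$

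**R3 (Noise interaction).** $\|b(s,z)-b(s,\hat z)\|\le\|z-\hat z\|$.

The standard program satisfies R1 and R3 with equality.

Let $\Delta(y)=M'y-r$ be the vector of reduced costs at prices $y$. Call $(x,y)$ an *optimal pair* for $b$ if
$$Mx=b,\qquad x\ge0,\qquad \Delta(y)\ge0,\qquad x'\Delta(y)=0.$$
By LP duality, every feasible $b$ has an optimal pair, and any primal optimum forms one with any dual optimum. For such a pair, $\varphi(b)=y'b$, while $\varphi(\tilde b)\le y'\tilde b$ for every $\tilde b$.

**Lemma 4.1.** *There is a constant $\gamma$, depending only on $M$, such that for all optimal pairs $(x,y)$ for $b$ and $(\hat x,\hat y)$ for $\hat b$, and every action $a$,*
$$\Delta_a(y)>0\quad\Longrightarrow\quad\hat x_a\le\gamma\|\hat b-b\|.\tag{3}$$

Fix a set $Y$ of dual feasible vectors that contains an optimal one for every feasible $b$. The regret bound involves two constants.

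- $\ell$ is an upper bound on $\Delta_a(y)$ over $y\in Y$ and the actions RABBI may play. Optimality of $y$ depends only on the zero set of $\Delta(y)$, so we can choose $Y$ finite and $\ell<\infty$.
- $\gamma\ge0$ is any constant for which (3) holds whenever $y\in Y$ and $\hat b-b$ has the form $b(s,\hat z)-b(s,z)$. Lemma 4.1 supplies one.

Neither constant depends on $T$ or $S^T$.

For comparison with (2), let $\kappa$ be the constant of BGV. Whatever the rewards, each optimal solution for $\hat b$ is within $\kappa\|\hat b-b\|$, in the action coordinates, of some optimal solution for any feasible $b$. Comparing no arrivals with one arrival shows $\kappa\ge1$. If $\Delta_a(y)>0$, every optimal solution for $b$ vanishes at $a$. Hence (3) holds with $\kappa$ for all $b$ and $\hat b$. We use $\kappa$ only to express our bounds in the terms of (2).

**Theorem 4.2.** *Assume R1–R3, and that $n\ge2$ or $\theta_1\ge\theta_2$. Then RABBI with one trace satisfies*
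$$\mathrm{Reg}\le\ell\,q^2\,\theta_1(1+\gamma)^2/\theta_2.$$
*With unit consumption one may take $\ell=dr_{\max}$ and $\gamma=\kappa-1$, which gives (2).*

**Example 4.3.** Some condition is needed when $n=1$. In that case $Z^t=\hat Z^t=t$, so R2 holds for every $\theta_1>0$, and (2) would force zero regret. Take $T=2$ and three resources with one unit each. Besides reject, let there be three controls, each consuming a different pair of resources and earning 1. The LP has value $3/2$, and no policy earns more than 1.

Costly mistakes require larger forecast errors than cheap ones, and this yields a second bound. Let $\alpha_i$ be the ratio of the largest to the smallest positive amount in which resource $i$ is consumed, ignoring unused resources. Let $n_+$ be the number of types that can consume some resource.

**Proposition 4.4.** *For the standard program, under the assumptions of Theorem 4.2 and with $\gamma$ as in Lemma 4.1,*
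$$\mathrm{Reg}\le\Big(2\sum_i\alpha_i+4n_+\gamma\Big)r_{\max}\,q^2\,\theta_1/\theta_2.$$
*Suppose also that every resource with $\alpha_i>1$ can be consumed by at least two types, as in generalized assignment. Then the regret is at most 6 times the bound (2).*

The last two results concern R2. Theorem 2.1 follows from Theorem 4.2 and the first of them.

**Proposition 4.5.** *The processes of Section 2.3 satisfy R2 with $\theta_1=4n$ and $\theta_2=2\beta^2/(9\sigma)$, where*

- *$\sigma=1$ for independent arrivals;*
- *$\sigma=(1+\lambda)/(1-\lambda)$ for a stationary chain with absolute spectral gap $1-\lambda$;*
- *$\sigma=9t_{\rm mix}$ for a chain that, from every state, is within total variation $1/4$ of stationarity after $t_{\rm mix}\ge1$ steps.*

**Proposition 4.6.** *Suppose $\mathbb P[cD^t\ge\hat Z^t_k]\le\theta_1e^{-\theta_2t/c^2}$ for each fixed $k$, all $t$ and all $c\ge1$. Then R2 holds with $2\theta_1$ and $\theta_2/25$.*

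## 5. Proofs of Main Results

Constant regret under R1–R3 needs only Lemma 4.1 and Steps 1–3 below. Write $H=\theta_1/\theta_2$.

**PROOF OF LEMMA 4.1.** The vectors $M'w$ have finitely many sign patterns, with entries in $\{-,0,+\}$. For each pattern fix one $w$, scaled so that the nonzero entries of $M'w$ have absolute value at least 1. Let $\gamma$ be the largest $\|w\|_1$ among these choices.

Assume $\hat x_a>0$, as otherwise there is nothing to prove. By complementary slackness, $M'(y-\hat y)=\Delta(y)-\Delta(\hat y)$ is nonnegative on the support of $\hat x$, nonpositive on the support of $x$, and positive at $a$. So whenever $M'w$ has the same sign pattern,
$$(M'w)_a\,\hat x_a\le(M'w)'(\hat x-x)=w'(\hat b-b).\tag{4}$$
The $w$ fixed for this pattern gives (3). □

**PROOF OF THEOREM 4.2.** Write $b^t=b(S^t,Z^t)$ and $\hat b^t=b(S^t,\hat Z^t)$.

*Step 1: the regret is at most a sum of reduced costs.* Let $a=(u,j)$ be the action played at time $t$. Choose $y\in Y$ optimal for $b^t-M_a$, and set $L^t=\Delta_a(y)\in[0,\ell]$. By duality and R1,
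$$\varphi(b^t)\le y'b^t=\varphi(b^t-M_a)+y'M_a\le\varphi(b^{t-1})+r_a+L^t.$$
Since $\varphi(b^0)=0$, summing over $t$ gives $\mathrm{Reg}\le\mathbb E\sum_tL^t$.

*Step 2: a positive reduced cost requires a poor forecast.* We claim that $L^t>0$ implies
$$\hat Z^t_{\xi^t}\le q(1+gD^t)\tag{5}$$
with $g=\gamma$. This is clear if $\hat Z^t_j\le q$. Otherwise the top score is at least $\hat Z^t_j/q>1$, so by R1 the top-scoring control is allowed and is the one played. Let $\hat y$ be dual optimal for $\hat b^t$. Then $(\hat x-e_a,\hat y)$ is an optimal pair for $\hat b^t-M_a$. Comparing with $b^t-M_a$, (3) and R3 give
$$\hat Z^t_j/q-1\le\hat x_a-1\le\gamma D^t.$$

*Step 3: poor forecasts are rare.* Fix any $g\ge0$ and put $c=q(1+g)\ge2$. We show that the expected number of periods satisfying (5) is at most $Hc^2$.

First, $\min(T,n)\le H$. For $n=1$ this is assumed. For $n\ge2$, some type is absent from $\hat Z^t$ at $t=\min(T,n-1)$. Then R2 gives $1\le\theta_1e^{-\theta_2t}\le H/(2t)$, and $2t\ge\min(T,n)$.

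- If (5) holds and $D^t\ge2$, then $\hat Z^t_{\xi^t}\le(c-1)D^t$. By R2, the expected number of such periods is at most $\sum_{t\ge1}\theta_1e^{-\theta_2t/(c-1)^2}\le H(c-1)^2$.
- If (5) holds and $D^t\le1$, then $Z^t_{\xi^t}\le c+1$, so the request is among the last $c+1$ of its type. There are at most $(c+1)\min(T,n)\le H(c+1)$ such periods.

The claim follows because $(c-1)^2+c+1\le c^2$. Taking $g=\gamma$ gives $\mathrm{Reg}\le\ell Hq^2(1+\gamma)^2$.

*Step 4: the constants for unit consumption.* Write $y=(\eta,\mu)$, where $\eta\ge0$ prices the resources. Then $\Delta_{uj}(y)=\eta'A_{uj}+\mu_j-r_{uj}$, and the reject control forces $\mu\ge0$. Cap each $\eta_i$ at $r_{\max}$, and then lower $\mu_j$ to $\max_v(r_{vj}-\eta'A_{vj})$. This preserves dual feasibility and does not raise the dual objective. So we may take $Y$ to consist of the vectors of this form.

Fix $y\in Y$ and $a=(u,j)$, and let $v$ attain the maximum defining $\mu_j$. Then $\Delta_{vj}(y)=0$ and
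$$\Delta_a(y)=r_{vj}-r_{uj}+\eta'(A_{uj}-A_{vj}).\tag{6}$$
If $A_{vj}\ne0$, the inner product is at most $(d-1)r_{\max}$. If $A_{vj}=0$, then $r_{vj}\le r_{uj}$ for any action RABBI plays. In both cases $\Delta_a(y)\le dr_{\max}$, so $\ell=dr_{\max}$ is valid.

Finally, consider (3) when $b$ and $\hat b$ have the same stock and $\hat x_a>0$. Put $\delta=\|\hat b-b\|$. Both $(x+\delta e_{vj},y)$ and $(\hat x+\delta e_a,\hat y)$ are optimal pairs for their own right-hand sides. These differ by $(\delta(A_{uj}-A_{vj}),\hat z-z)$, which has norm $\delta$. Applying (3) with $\kappa$ gives $\hat x_a+\delta\le\kappa\delta$, so $\gamma=\kappa-1$ is valid. □

**PROOF OF PROPOSITION 4.4.** Let $m_i$ be the smallest positive amount in which resource $i$ is consumed. Define $Y$ as in Step 4, now capping $\eta_i$ at $r_{\max}/m_i$. Resource $i$ contributes at most $\alpha_ir_{\max}$ to (6), and at most $(\alpha_i-1)r_{\max}$ if $(v,j)$ consumes it. The same two cases therefore give $\ell=r_{\max}\sum_i\alpha_i$.

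In Step 2, choose $\hat y=(\hat\eta,\hat\mu)\in Y$ and apply (4) with $w=y-\hat y$ to the same two pairs. The entries of $\mu$ and $\hat\mu$ lie in $[0,r_{\max}]$ and agree on types that consume nothing. With $\Lambda=n_+r_{\max}$, we get
$$L^t(\hat x_a-1)\le(\mu-\hat\mu)'(\hat Z^t-Z^t)\le\Lambda D^t.$$
So for $h>0$, the event $L^t>h$ implies (5) with $g(h)=\min(\gamma,\Lambda/h)$. Since $\int_0^\infty g(h)^2\,dh=2\Lambda\gamma$, Steps 1 and 3 give
$$\mathrm{Reg}\le\int_0^\ell\mathbb E\,\#\{t:L^t>h\}\,dh\le Hq^2\int_0^\ell\big(2+2g(h)^2\big)\,dh\le Hq^2(2\ell+4\Lambda\gamma).$$

To compare this with (2), we bound $\kappa$ from below. Fix a resource $i$, a set $J$ of types and some $k\in J$. For each $j\in J$ choose a control consuming an amount $w_j>0$ of resource $i$. Give these actions reward $2w_j$ for $j\ne k$ and $w_k$ for $j=k$, and give all other actions reward zero. Let $s_i=\sum_{j\in J}w_j$, with ample stock of the other resources.

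With one arrival of each type in $J$, the unique optimum rejects nothing. With $1+\varepsilon$ arrivals of each, for small $\varepsilon$, an optimum rejects $\varepsilon\sum_{j\in J}w_j/w_k$ of type $k$. Hence
$$\kappa\ge\sum_{j\in J}w_j/w_k.$$

Taking $w_k$ smallest shows that at most $\kappa$ types can consume resource $i$, so $n_+\le d\kappa$. Taking $|J|=2$ shows that amounts belonging to different types have ratio at most $\kappa$. Two amounts belonging to one type can be compared through a second type, so $\alpha_i\le\kappa^2$. With $\gamma=\kappa$, we conclude that $2\sum_i\alpha_i+4n_+\gamma\le6d\kappa^2$. □

**PROOF OF PROPOSITION 4.5.** For a sum $F$ of $t$ variables in $[0,1]$, the bound
$$\mathbb P\big[|F-\mathbb EF|\ge\delta\big]\le2e^{-2\delta^2/(\sigma t)}\tag{7}$$
holds with $\sigma=1$ if the variables are independent (Hoeffding, 1963). Suppose instead that they are the values of a function at $t$ consecutive states of a Markov chain. Then (7) holds with $\sigma=(1+\lambda)/(1-\lambda)$ for a stationary chain (Fan et al., 2021, Theorem 1), and with $\sigma=9t_{\rm mix}$ from any initial law (Paulin, 2015, Corollary 2.10).

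For modulated arrivals we apply these results to the joint chain $(X^t,\xi^t)$. Its transition operator first averages over the arrival, which is an $L^2$ contraction preserving the mean, and then applies the operator of $X$. Its distance from stationarity after any positive number of steps equals that of $X$. So neither $\lambda$ nor $t_{\rm mix}$ increases.

Take $\delta=\beta t/(3c)$ in (7). Except with probability $4ne^{-2\beta^2t/(9\sigma c^2)}$, all $2n$ counts $Z^t_k,\hat Z^t_k$ differ from their means by less than $\delta$. The means are the same for both traces and are at least $\beta t$. Therefore $cD^t<2\beta t/3<\min_k\hat Z^t_k$. □

**PROOF OF PROPOSITION 4.6.** Fix $t$ and $c\ge1$. Put $C=2c+3\le5c$ and $\varepsilon=\theta_1e^{-\theta_2t/C^2}$. It suffices to bound the probability in R2 by $2\varepsilon$, so we may assume $\varepsilon<1/2$.

Apply the hypothesis with $C$ and average over $\hat Z^t$. For each $k$ this gives a point $z^k$ such that the open ball with center $z^k$ and radius $\rho_k=z^k_k/C$ contains $Z^t$ with probability at least $1-\varepsilon$. Any two of these balls meet. Let $B$ be one of smallest radius $\rho$. For every $z\in B$ and every $k$,
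$$z_k>(C-1)\rho_k-2\rho\ge2c\rho.$$
With probability at least $1-2\varepsilon$, both $Z^t$ and $\hat Z^t$ lie in $B$. In that case $cD^t<2c\rho<\min_k\hat Z^t_k$. □
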